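\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Pareto Descent with a Finite Inner Loop:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a fair classifier means balancing a loss against several fairness penalties. For this task, Kamani, Forsati, Wang and Mahdavi proposed Pareto descent optimization (PDO), a two-level gradient method. Their main result is that, for convex and non-convex objectives, its error after $T$ outer steps is $\mathcal{O}(1/T)$ plus a term exponentially small in the length of the inner loop. We prove this guarantee with one telescoping inequality in each case. The proof never differentiates the optimal weights, needs no second-order assumptions, and allows a larger outer step. It cannot give the two original inequalities word for word, because counterexamples show that both are false as printed. We prove corrected inequalities with the same rates. We also compute the optimal value of the underlying bilevel problem and deduce that its solution is Pareto efficient when it is unique.
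\end{abstract}

\section{Introduction}

Accuracy and fairness usually compete, so it is natural to look for a model at which neither can be improved without harming the other. Kamani et al.~\cite{kamani} pose this search as a bilevel problem. The inner level finds the convex combination of the gradients that has least norm, and the outer level steps against it. With an exact inner solution this is multiobjective steepest descent~\cite{mukai,fs,desideri}. Their algorithm, PDO, stops the inner level after $K$ projected gradient steps. Their main theorem, stated in a convex part and a non-convex part~\cite[Theorems 2 and 3]{kamani}, bounds the price of stopping early.

The proof in~\cite{kamani} follows the weighted sum of the objectives while the weights move with the model. It therefore needs a formula for the derivative of the weights, a bound on the error in that derivative, and a smoothness estimate for the resulting function. For exact weights, Fliege, Vaz and Vicente~\cite{fvv} need none of this, and Hu, Ho and Yu~\cite{hhy} extend their short analysis to directions that satisfy an alignment or descent condition. A fixed number of inner steps enforces no such condition. This raises a question: \emph{can the finite inner loop be analyzed as briefly as the exact one, without losing the form of the error terms?}

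It can, by freezing the weights used to measure progress. The delicate point is the non-convex error term of~\cite{kamani}, which is quadratic in the distance $\delta$ from the initial weights to the optimal ones. The direct estimate is only linear in $\delta$. We freeze the weights at the point where the inner loop starts. The error of a step is then an inner product of two vectors that are both of order $\delta$, and Cauchy--Schwarz finishes the proof.

\paragraph{Contributions.}
\begin{itemize}
\item We prove both parts of the convergence guarantee (Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}) from the descent inequality and two elementary lemmas, both proved here. Implicit differentiation and Lemmas 3 and 4 of~\cite{kamani} are dropped. So are the assumptions of bounded objectives and of bounded, Lipschitz mixed second derivatives.
\item We show that the bilevel optimum equals the least value of any single objective (Theorem~\ref{thm:bilevel}). This lets a frozen-weight argument reach the optimal value that appears in~\cite{kamani}.
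\item We show that the printed inequalities are false, and say exactly how ours differ from them (Remarks~\ref{rem:convex} and~\ref{rem:nonconvex}).
\end{itemize}
For exact weights our argument is essentially that of~\cite{fvv}, which we do not claim to shorten. The simplification concerns the algorithm with its finite inner loop.

\paragraph{Organization.} Section~\ref{sec:setup} describes the problem and the algorithm, and Section~\ref{sec:conv} states the rates. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:related} discusses further literature. All proofs are in Appendix~\ref{app}. Our three theorems carry the same numbers as their counterparts in~\cite{kamani}.

\section{Pareto Efficient Fairness}\label{sec:setup}

Let $h_1,\dots,h_m:\R^d\to[0,\infty)$ be differentiable. In the application, one of them is the empirical loss and the others penalize disparities between groups. Write $h=(h_1,\dots,h_m)$, let $G(w)$ be the matrix with columns $\nabla h_i(w)$, and let $\Delta_m$ be the probability simplex. Norms are Euclidean, and $e_i$ is the $i$th unit vector.

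\begin{definition}[Pareto efficiency]
A point $w'$ \emph{dominates} $w$ if $h(w')\le h(w)$ in every coordinate and $h(w')\ne h(w)$. A point is \emph{Pareto efficient} if nothing dominates it, and \emph{weakly Pareto efficient} if no point is strictly better in all objectives. A point $w$ is \emph{Pareto stationary} if $G(w)\alpha=0$ for some $\alpha\in\Delta_m$.
\end{definition}

\subsection{The bilevel problem}

Put $\Psi(w,\alpha)=\ip{\alpha}{h(w)}$ and $\Phi(w,\alpha)=\norm{G(w)\alpha}^2$. The problem of~\cite{kamani} is
\begin{equation}\label{eq:bilevel}
\Psi^*=\inf\Big\{\Psi(w,\alpha)\;:\;w\in\R^d,\ \ \alpha\in\arg\min_{\Delta_m}\Phi(w,\cdot)\Big\}.
\end{equation}
Let $h_{\min}=\min_i\inf_w h_i(w)$.

\begin{theorem}[Bilevel Optimum]\label{thm:bilevel}
Suppose that some objective takes the value $h_{\min}$, or that Assumptions~\ref{ass:outer} and~\ref{ass:inner} below hold with $\W=\R^d$. Then $\Psi^*=h_{\min}$. Every solution $w^*$ of~\eqref{eq:bilevel} is weakly Pareto efficient, and it is Pareto efficient if it is the only solution.
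\end{theorem}
\begin{proof}
See Appendix~\ref{app:bilevel}.
\end{proof}

Example~\ref{ex:ties} shows that uniqueness cannot be omitted. The inner level is useful because of the following classical fact~\cite{fs,desideri}.

\begin{lemma}[Pareto Descent]\label{lem:descent}
If $\alpha^*$ minimizes $\Phi(w,\cdot)$ over $\Delta_m$ and $p=G(w)\alpha^*$, then $\ip{G(w)\lambda}{p}\ge\norm{p}^2$ for every $\lambda\in\Delta_m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\subsection{The algorithm}

PDO takes a point $w_0$, initial weights $\alpha^{(0)}\in\Delta_m$ and step sizes $\eta,\rho>0$. For $t=0,\dots,T-1$, with $G_t=G(w_t)$, it does the following.
\begin{enumerate}
\item Starting from $\alpha^{(0)}$, apply the map $\alpha\mapsto\Pi_{\Delta_m}(\alpha-2\rho\,G_t^\top G_t\alpha)$ a total of $K$ times, where $\Pi_{\Delta_m}$ is the Euclidean projection. Call the result $\hat\alpha_t$.
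\item Set $d_t=G_t\hat\alpha_t$ and $w_{t+1}=w_t-\eta d_t$.
\end{enumerate}
Thus $d_t$ is the gradient of $\Psi(\cdot,\hat\alpha_t)$ with the weights held fixed, as in~\cite[Algorithm 1]{kamani}. We also cover the variant in which the $t$th inner loop starts from an arbitrary $\alpha^{(0)}_t\in\Delta_m$, such as the output of the previous loop.

\section{Convergence Analysis}\label{sec:conv}

Let $\W\subseteq\R^d$ be a convex set containing the iterates, possibly all of $\R^d$. We make one assumption for each level.

\begin{assumption}\label{ass:outer}
On $\W$, each $\nabla h_i$ is $L_{\max}$-Lipschitz and has norm at most $B$.
\end{assumption}

\begin{assumption}\label{ass:inner}
There are constants $0<\mu_\Phi\le L_\Phi$ such that $\mu_\Phi\norm{\xi}^2\le2\norm{G(w)\xi}^2\le L_\Phi\norm{\xi}^2$ for all $w\in\W$ and all $\xi\in\R^m$ with $\sum_i\xi_i=0$.
\end{assumption}

\begin{remark}\label{rem:full}
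The analysis in~\cite{kamani} takes $\Phi(w,\cdot)$ to be strongly convex in all directions $\xi$. This gives $\norm{G(w)\alpha}^2\ge\mu_\Phi/(2m)$ on $\Delta_m$, so $\W$ can contain no Pareto stationary point. For $\W=\R^d$ it cannot hold at all, since a non-negative differentiable function has arbitrarily small gradients. Assumption~\ref{ass:inner} is weaker and has neither defect.
\end{remark}

By Assumption~\ref{ass:inner}, the inner problem has a unique solution $\alpha^*(w)$ for $w\in\W$. We write
\[
\alpha_t^*=\alpha^*(w_t),\qquad p_t=G_t\alpha^*_t,\qquad \delta_t=\norm{\alpha^{(0)}_t-\alpha^*_t},\qquad A=B\sqrt m,\qquad \kappa=L_\Phi/\mu_\Phi .
\]
The point $w_t$ is Pareto stationary exactly when $p_t=0$. The operator norm of $G_t$ is at most its Frobenius norm, hence at most $A$.

\begin{lemma}[Inner Error]\label{lem:inner}
Let Assumptions~\ref{ass:outer} and~\ref{ass:inner} hold, let $\rho\le2/L_\Phi$, and put
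\[
q=\max\{|1-\rho\mu_\Phi|,\,|1-\rho L_\Phi|\}^K\le1 .
\]
Then $\norm{d_t-p_t}\le Aq\,\delta_t$. Moreover, $q\le e^{-K/\kappa}$ for $\rho=1/L_\Phi$, and $q\le e^{-2K/\kappa}$ for $\rho=2/(L_\Phi+\mu_\Phi)$.
\end{lemma}
\begin{proof}
This is the usual contraction argument for projected gradient descent, written out in Appendix~\ref{app:inner}.
\end{proof}

We state the theorems with $q$, because no exponential rate holds uniformly as $\rho\to0$. For comparison, the bounds printed in~\cite{kamani} are, for convex and for general objectives respectively,
\begin{align}
\Psi(\bar w,\bar\alpha)-\Psi^*&\le\frac{\norm{w_0-w^*}^2}{2\eta T}+\frac{RA_\Psi}{T}\,e^{-K/(2\kappa)}\sum_{t=0}^{T-1}\delta_t,\tag{P1}\label{P1}\\
\frac1T\sum_{t=0}^{T-1}\norm{p_t}^2&\le\frac{2}{\eta T}\big(\Psi(w_0,\alpha^*_0)-\Psi^*\big)+\frac{L_\Psi\eta A_\Psi^2}{T}\,e^{-K/\kappa}\sum_{t=0}^{T-1}\delta_t^2 .\tag{P2}\label{P2}
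\end{align}
Here $w^*$ solves~\eqref{eq:bilevel}, $\bar w=\frac1T\sum_{t=1}^Tw_t$, $\bar\alpha$ is the coordinatewise minimum of the optimal weights along the run, and $R$ is the diameter of $\W$. The constants $L_\Psi\ge L_{\max}$ and $A_\Psi\ge A$ involve second derivatives of $\Phi$, and the step must satisfy $\eta\le1/L_\Psi$.

\begin{theorem}[Convex Objectives]\label{thm:convex}
Let Assumptions~\ref{ass:outer} and~\ref{ass:inner} hold, let each $h_i$ be convex on $\W$, and let $\eta\le1/L_{\max}$ and $\rho\le2/L_\Phi$. Let $\bar\alpha$ be the coordinatewise minimum and $\tilde\alpha$ the mean of $\alpha^*_0,\dots,\alpha^*_{T-1}$. Then for every $z\in\W$ and every $R\ge\max_t\norm{w_t-z}$,
\begin{equation}\label{eq:convex}
\Psi(\bar w,\bar\alpha)-\Psi(z,\tilde\alpha)\;\le\;\frac1T\sum_{t=0}^{T-1}\Psi(w_{t+1},\alpha^*_t)-\Psi(z,\tilde\alpha)\;\le\;\frac{\norm{w_0-z}^2}{2\eta T}+\frac{RAq}{T}\sum_{t=0}^{T-1}\delta_t .
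\end{equation}
\end{theorem}
\begin{proof}
Each step is measured with its own optimal weights; see Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}\label{rem:convex}
For $z=w^*$ and $\rho=1/L_\Phi$, the right side of~\eqref{eq:convex} is at most that of~\eqref{P1}, and the exponent in its inner error is twice as large. On the left, $\Psi(w^*,\tilde\alpha)$ replaces $\Psi^*$, and the minimum defining $\bar\alpha$ runs over the steps performed, $0\le t<T$, where~\cite{kamani} has $1\le t\le T$. Example~\ref{ex:convex} shows that $\Psi^*$ cannot be kept, even with exact weights.
\end{remark}

\begin{theorem}[Non-convex Objectives]\label{thm:nonconvex}
Let Assumptions~\ref{ass:outer} and~\ref{ass:inner} hold, and let $\eta\le1/L_{\max}$ and $\rho\le2/L_\Phi$. If every inner loop starts from $\alpha^{(0)}$, as in PDO, then
\begin{equation}\label{eq:cold}
\frac1T\sum_{t=0}^{T-1}\norm{p_t}^2\le\frac{2}{\eta T}\big(\Psi(w_0,\alpha^{(0)})-h_{\min}\big)+\frac{3A^2q}{T}\sum_{t=0}^{T-1}\delta_t^2 .
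\end{equation}
For arbitrary starting weights $\alpha^{(0)}_t$,
\begin{equation}\label{eq:any}
\frac1T\sum_{t=0}^{T-1}\norm{p_t}^2\le\frac{2}{\eta T}\big(\Psi(w_0,\alpha^*_0)-h_{\min}\big)+\frac{4BAq}{T}\sum_{t=0}^{T-1}\delta_t .
\end{equation}
Under either hypothesis of Theorem~\ref{thm:bilevel}, $h_{\min}=\Psi^*$.
\end{theorem}
\begin{proof}
All steps are measured with one fixed weight vector; see Appendix~\ref{app:nonconvex}.
\end{proof}

Take $\rho=1/L_\Phi$. Since $\delta_t\le\sqrt2$, both theorems give error at most $\epsilon$ after $T=\mathcal{O}(1/\epsilon)$ outer steps, with $K=\mathcal{O}(\kappa\log(1/\epsilon))$ inner steps each. These are the complexities claimed in~\cite{kamani}.

\begin{remark}\label{rem:nonconvex}
Bound~\eqref{eq:any} has the first term of~\eqref{P2}. Bound~\eqref{eq:cold} has its quadratic error term, with the constant $3A^2$ in place of $L_\Psi\eta A_\Psi^2$; ours may be the larger of the two. Example~\ref{ex:nonconvex} shows that the two features cannot be combined in general. When $h_{\min}=\Psi^*$, we do obtain~\eqref{P2} verbatim in two cases. One is an exactly solved inner level, where the proof applies with $q=0$. The other is $\alpha^{(0)}=\alpha_0^*$ with $\rho=2/(L_\Phi+\mu_\Phi)$ and $K\ge\kappa\log(3/(L_\Psi\eta))$, for then $3q\le L_\Psi\eta\,e^{-K/\kappa}$.
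\end{remark}

\section{Counterexamples}\label{sec:counter}

These examples explain why the statements had to be corrected. The proofs do not depend on them. In all three, $m=2$ and $w=(x_1,x_2,x_3)\in\R^3$.

\begin{example}[Ties in the bilevel problem]\label{ex:ties}
Let $h_1=x_1^2$ and $h_2=\norm{w-e_1}^2$. At every point with $x_1=0$ the optimal weights are $(1,0)$ and $\Psi=0$, so all these points solve~\eqref{eq:bilevel}. But $h(e_2)=(0,2)$ and $h(0)=(0,1)$, so the solution $e_2$ is dominated.
\end{example}

\begin{example}[Failure of~\eqref{P1}]\label{ex:convex}
Let $h_1=\frac12\norm{w-e_1}^2$ and $h_2=\frac12\norm{w+e_1}^2$, and let $\W=[-1,1]\times[\varepsilon,1]\times[-1,1]$ with $\varepsilon=e^{-8}$. On $\W$,
\[
\alpha^*(w)=\tfrac12(1+x_1,\,1-x_1),\qquad \Psi(w,\alpha^*(w))=\tfrac12(1-x_1^2+x_2^2+x_3^2).
\]
The last function is not convex, although both objectives are. All the data are polynomial and the two gradients are independent on the compact set $\W$. Hence the assumptions of~\cite{kamani} hold, including the stronger one in Remark~\ref{rem:full}.

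Take $w_0=e_2$, $\alpha^{(0)}=(\frac12,\frac12)$ and $\eta=4/T$, with $T$ so large that $\eta\le\min\{1/2,1/L_\Psi\}$. Then $\delta_t=0$ and $w_t=(1-\eta)^te_2$, which lies in $\W$ because $(1-\eta)^T\ge e^{-2\eta T}=\varepsilon$. Whether~\eqref{eq:bilevel} is solved over $\R^3$ or over $\W$, we have $\Psi^*\le\varepsilon^2/2$ and $\norm{w_0-w^*}^2\le2$. The left side of~\eqref{P1} is therefore at least $(1-\varepsilon^2)/2$, and the right side is at most $1/4$.
\end{example}

\begin{example}[Failure of~\eqref{P2}]\label{ex:nonconvex}
Let $\psi:\R\to\R$ be smooth, with minimum value $0$ and with $\psi(x)=x+2$ on $[-1,1]$. For $b\in(0,1]$ and $c\in[0,\frac12]$, put
\[
v=x_1+bx_2,\quad h_1=\tfrac12v^2+c\,\psi(x_3),\quad h_2=h_1+\psi(x_1),\quad \W=\{\norm{w}\le1,\ -1\le v\le0\}.
\]
For $w\in\W$ and $\alpha=(1-\sigma,\sigma)$ we have $G(w)\alpha=(v+\sigma,\,bv,\,c)$, so the optimal $\sigma$ is $-v$. Assumption~\ref{ass:inner} holds with $\mu_\Phi=1$ and $L_\Phi=8$, and the upper bound holds in all directions. With $\rho=1/8$, an inner step multiplies $v+\sigma$ by $7/8$.

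Fix $K$ and put $r=(7/8)^K$. Take $w_0=0$, $\alpha^{(0)}=(1-s,s)$ and $\eta\le\frac12$. Then $d_t=(r(v_t+s),\,bv_t,\,c)$ and
\[
v_t=-\frac{rs}{r+b^2}\Big(1-\big(1-\eta(r+b^2)\big)^t\Big),\qquad \norm{p_t}^2=b^2v_t^2+c^2,\qquad \delta_t^2=2(s+v_t)^2 .
\]
Since $v_t\in[-s,0]$ and $\norm{d_t}\le s+c$, the run stays in $\W$ provided $\eta T(s+c)\le1$. Also $\Psi(w_0,\alpha_0^*)=2c$ and $\Psi^*\ge0$.

(i) Take $b=1$, $s=\frac12$, $\eta=1/T$ and $c>0$. The gradients are independent on $\W$, so the assumptions of~\cite{kamani} hold as in Example~\ref{ex:convex}. As $T\to\infty$, the mean of $v_t^2$ tends to a positive limit that does not depend on $c$. The right side of~\eqref{P2} is at most $4c+o(1)$. So~\eqref{P2} fails for small $c$ and large $T$.

(ii) Take $c=0$, $s=1/T$ and any fixed admissible $\eta$. The first term of~\eqref{P2} vanishes, and
\[
\sum_{t<T}\norm{p_t}^2\Big/\sum_{t<T}\delta_t^2\;\longrightarrow\;\frac{r^2}{2b^2}\qquad(T\to\infty).
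\]
This limit is unbounded as $b\to0$, while $\mu_\Phi$, $L_\Phi$ and the bounds on the objectives and their derivatives can be kept fixed. So under Assumptions~\ref{ass:outer} and~\ref{ass:inner}, enlarging the constant in front of $\sum_t\delta_t^2$ does not repair~\eqref{P2}.
\end{example}

\section{Additional Related Work}\label{sec:related}

\paragraph{Exact Multiobjective Descent.} Rates for the exact method are proved in~\cite{fvv,zeng}. The averaged weights $\tilde\alpha$ and the telescoping in Theorem~\ref{thm:convex} are taken from~\cite{fvv}; see also~\cite[Theorem 3]{hhy}. It is well known that the method stops wherever a single gradient vanishes, and Theorem~\ref{thm:bilevel} applies this observation to~\eqref{eq:bilevel}.

\paragraph{Inexact Weights.} Carrying a gradient error through a descent inequality is standard in scalar optimization~\cite{schmidt}. Using a fixed weighted sum as a potential is also standard~\cite{chen,zhang,hhy}, and Chen et al.~\cite{chen} already use the initial weights for this purpose in a single-loop stochastic method. What we add is that, for a restarted inner loop, this choice makes the error quadratic in $\delta_t$.

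The tutorial~\cite[Section 1.3.5]{tutorial} measures inexactness by the residual $\max_{\lambda\in\Delta_m}\ip{d_t}{d_t-G_t\lambda}$, which in general is only of first order in $\delta_t$. Hu et al.~\cite{hhy} remark that an alignment gap can be carried additively. Fan, Tang and Yang~\cite{fan} treat convex composite problems, using a stopping test and a line search instead of a fixed $K$.

\paragraph{Bilevel Optimization.} Implicit differentiation is the usual tool when the inner problem is unconstrained and strongly convex~\cite{ghadimi}. It fits the present problem poorly, because $\alpha^*(w)$ can fail to be differentiable where it reaches a face of the simplex. Without a nondegeneracy assumption, even the direction $G(w)\alpha^*(w)$ is in general only H\"older continuous~\cite{svaiter}.

\section{Conclusions \& Future Work}

The convergence guarantee for PDO needs no information about how the optimal weights vary with the model. Once the weights that measure progress are frozen, the finite inner loop adds one inner product to the analysis of exact descent. Two questions remain. We have not determined the best constant in~\eqref{eq:cold}, or whether it can shrink with $\eta$. Our results also do not cover the preference-based tracing algorithm of~\cite{kamani}, which changes its objectives during a run.

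\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:bilevel}}\label{app:bilevel}
\begin{proof}
A convex combination of objective values is at least $h_{\min}$, so $\Psi^*\ge h_{\min}$. If $h_i(w)=h_{\min}$, then $\nabla h_i(w)=0$. Hence $e_i$ solves the inner problem at $w$, and $\Psi(w,e_i)=h_{\min}$. Thus $\Psi^*=h_{\min}$, and every such $w$ solves~\eqref{eq:bilevel}.

Under the second hypothesis we argue by approximation. Choose $i$ with $\inf h_i=h_{\min}$, and let $y_\varepsilon$ minimize $h_i+\varepsilon\norm{\cdot}^2$. The minimum value tends to $h_{\min}$ as $\varepsilon\to0$, so $h_i(y_\varepsilon)\to h_{\min}$ and $\varepsilon\norm{y_\varepsilon}^2\to0$. At $y_\varepsilon$ we have $\norm{G\alpha^*}\le\norm{Ge_i}=2\varepsilon\norm{y_\varepsilon}$, so Assumption~\ref{ass:inner} gives $\norm{\alpha^*-e_i}=\mathcal{O}(\varepsilon\norm{y_\varepsilon})$. Assumption~\ref{ass:outer} gives $\norm{h(y_\varepsilon)}=\mathcal{O}(1+\norm{y_\varepsilon})$. Therefore
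\[
\Psi(y_\varepsilon,\alpha^*)=h_i(y_\varepsilon)+\ip{\alpha^*-e_i}{h(y_\varepsilon)}\longrightarrow h_{\min}.
\]

Now let $w^*$ be a solution. A convex combination of its objective values equals $h_{\min}$, so $h_i(w^*)=h_{\min}$ for some $i$. No point is strictly better in this objective, so $w^*$ is weakly efficient. A point $w$ dominating $w^*$ would also have $h_i(w)=h_{\min}$, and so would be a second solution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
\begin{proof}
On $[0,1]$, the function $\tau\mapsto\norm{p+\tau(G(w)\lambda-p)}^2$ is least at $0$. Its derivative there, $2\ip{p}{G(w)\lambda-p}$, is therefore non-negative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
\begin{proof}
Let $P$ be the orthogonal projection onto $V=\{\xi:\sum_i\xi_i=0\}$. Adding a multiple of $(1,\dots,1)$ to a vector does not change its projection onto $\Delta_m$. So an inner step is $\alpha\mapsto\Pi_{\Delta_m}(M\alpha)$ with $M=I-2\rho PG_t^\top G_t$, and it fixes the minimizer $\alpha^*_t$. The restriction of $M$ to $V$ is symmetric, with eigenvalues in $[1-\rho L_\Phi,\,1-\rho\mu_\Phi]$. Since $\alpha-\alpha_t^*\in V$ and $\Pi_{\Delta_m}$ is non-expansive, $K$ steps give $\norm{\hat\alpha_t-\alpha^*_t}\le q\delta_t$. Applying $G_t$ gives $\norm{d_t-p_t}\le Aq\delta_t$. The bounds on $q$ follow from $1-x\le e^{-x}$ and $\frac{1-x}{1+x}\le e^{-2x}$ at $x=1/\kappa$.
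\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
For fixed $\lambda\in\Delta_m$, the function $\Psi(\cdot,\lambda)$ has an $L_{\max}$-Lipschitz gradient on $\W$. Since $\eta\le1/L_{\max}$, the descent inequality gives, with or without convexity,
\begin{equation}\label{eq:step}
\Psi(w_{t+1},\lambda)\le\Psi(w_t,\lambda)-\eta\ip{G_t\lambda}{d_t}+\frac\eta2\norm{d_t}^2 .
\end{equation}
\begin{proof}
Take $\lambda=\alpha^*_t$ in~\eqref{eq:step} and add the convexity inequality $\Psi(w_t,\alpha^*_t)-\Psi(z,\alpha^*_t)\le\ip{p_t}{w_t-z}$. Since $w_t=w_{t+1}+\eta d_t$,
\begin{align*}
\Psi(w_{t+1},\alpha^*_t)-\Psi(z,\alpha^*_t)&\le\ip{p_t}{w_{t+1}-z}+\frac\eta2\norm{d_t}^2\\
&=\frac{\norm{w_t-z}^2-\norm{w_{t+1}-z}^2}{2\eta}+\ip{p_t-d_t}{w_{t+1}-z}.
\end{align*}
The last term is at most $RAq\delta_t$ by Lemma~\ref{lem:inner}. Averaging over $t$ gives the second inequality in~\eqref{eq:convex}. The first follows from Jensen's inequality for $\Psi(\cdot,\bar\alpha)$, because $0\le\bar\alpha\le\alpha^*_t$ and $h\ge0$.
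\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}
\begin{proof}
Fix $\lambda\in\Delta_m$, and put $u_t=G_t\lambda$ and $E_t=\ip{d_t-p_t}{d_t+p_t-2u_t}$. By~\eqref{eq:step} and Lemma~\ref{lem:descent},
\[
\frac2\eta\big(\Psi(w_{t+1},\lambda)-\Psi(w_t,\lambda)\big)\le\norm{d_t}^2-2\ip{u_t}{d_t}=\norm{p_t}^2-2\ip{u_t}{p_t}+E_t\le-\norm{p_t}^2+E_t .
\]
Summing over $t$ and using $\Psi(w_T,\lambda)\ge h_{\min}$ gives
\[
\sum_{t=0}^{T-1}\norm{p_t}^2\le\frac2\eta\big(\Psi(w_0,\lambda)-h_{\min}\big)+\sum_{t=0}^{T-1}E_t .
\]
The first factor of $E_t$ has norm at most $Aq\delta_t$, by Lemma~\ref{lem:inner}. For~\eqref{eq:cold}, take $\lambda=\alpha^{(0)}$. The second factor is then $(d_t-p_t)+2G_t(\alpha^*_t-\alpha^{(0)})$, which has norm at most $3A\delta_t$. For~\eqref{eq:any}, take $\lambda=\alpha^*_0$. The second factor has norm at most $4B$, because $d_t$, $p_t$ and $u_t$ are convex combinations of the gradients.
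\end{proof}

\end{document}
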